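# The Price of Decoupling Operator Placement from Routing for Expression Trees in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a continuous query inside a sensor network requires a placement of its operators and a routing of their operands. Kalpakis and Tang choose the placement without looking at the links, route optimally afterwards, and observe no loss of lifetime in their experiments. We ask how much this decoupling can cost, and how much is recovered by preparing $j$ placements and letting the routing stage keep the best one.

We answer the question for expression trees with unrestricted operators and leaves pinned at distinct sensors. The network has $n$ nodes, identical sensors, a base station with unlimited energy, and an arbitrary connected set of bidirectional links. Transmitting and receiving cost the same up to a constant factor. For $1\le j\le 2^{n^{1/3}}$, the best approximation of the optimal lifetime that $j$ placements can guarantee with probability $1-1/n$ is
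$$\Theta\Big(n^{1/(j+1)}\cdot\min\Big\{j,\ \frac{\log n}{\log\log n}\Big\}\Big).$$
For one placement this is $\Theta(\sqrt n)$, and it is attained deterministically. A placement of minimum communication cost can lose a factor $\Theta(n)$.

We also allow unequal energies. We give a randomized polynomial-time $O(\log n/\log\log n)$-approximation for joint placement and routing, for trees of any depth. If every operator has between 2 and $\Delta$ operands, none smaller than its output, then one placement is within a factor $\Delta+2$ of optimal in all networks with equal transmit and receive costs.

*Key words:* Wireless sensor networks, in-network query processing, lifetime maximization, operator placement, oblivious algorithms

## 1. Introduction

A monitoring application evaluates the same query round after round, until the batteries of its sensors no longer allow it. The number of rounds depends on which node evaluates each operator, and on which paths carry the operands. Once the operators are placed, the best routing is the solution of a linear program. Choosing the placement is the harder part.

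Kalpakis and Tang [9] propose to make the two decisions one after the other. Their GREEDYMCP algorithm places the query so as to reduce the total amount of data communicated, and it never examines the links. They then solve a Maximum Lifetime Concurrent Flow (MLCF) problem for that placement. On their test queries, which have at most four sources, this matches exhaustive search. They conclude that good routing effectively decouples the two decisions.

In this paper we determine how far that conclusion extends. Call a placement *oblivious* if it is chosen without knowledge of the links. Such a placement can be fixed before deployment, and only the routes need to be computed in the field. We also allow a short list of oblivious placements. The routing stage solves one MLCF instance for each and keeps the best, so the length of the list measures how much the two decisions interact.

Our main tool is a reduction from a tree to independent stars. From the query alone we select certain operators, called hubs. Up to a factor of 6 in every network, placing the tree is the same as choosing one node for each hub, where each hub collects data directly from the leaves below it.

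For trees with $k$ leaves and networks with $n$ nodes, in the model of section 3, we prove the following.

- With identical sensors, a placement of minimum communication cost loses a factor $\Theta(k)$ in the worst case (Theorem 1). A different deterministic oblivious placement loses $O(\sqrt k)$ (Theorem 2).
- With identical sensors and distinct sources, the best guarantee that $j\le 2^{n^{1/3}}$ oblivious placements can give with probability $1-1/n$ is $\Theta(n^{1/(j+1)}\min\{j,\log n/\log\log n\})$ (Theorems 3 and 4). Logarithmically many placements therefore do as well, up to a constant, as any polynomial number.
- With arbitrary energies and a known network, joint placement and routing has a randomized polynomial-time $O(\log n/\log\log n)$-approximation (Theorem 5).
- With arbitrary energies, trees of non-expanding operators with 2 to $\Delta$ operands have an oblivious placement that loses at most $\Delta+2$. This constant is optimal among placements on the sources and the base station (Theorem 6).

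Section 2 discusses related work and section 3 fixes the model. Section 4 treats identical sensors, and section 5 treats unequal energies. Section 6 concludes.

## 2. Related work

Bonfils and Bonnet [3] and Srivastava et al [13] place operators in a given network so as to minimize a total cost. Kalpakis and Tang [9] maximize lifetime. They analyze their placement and routing stages separately, and evaluate the combination experimentally. We use their model and bound the lifetime of the combination. We know of no earlier worst-case analysis of lifetime under oblivious placement.

Shah et al [12] maximize the rate at which a tree can be computed in a known network, and their linear programs also accommodate energy constraints. Their solutions share time among many placements. Here, as in [9], one placement is used for the whole lifetime.

Bansal et al [2] map a tree of depth $d$ to a known network with congestion $O(d^2\log(nd))$ times the optimum, in time $n^{O(d)}$. Bamas et al [1] round general dynamic programs under packing constraints. They lose a polylogarithmic factor in quasi-polynomial time, or a small power of the input size in polynomial time. These are the closest approximation results known to us. Theorem 5 has a smaller ratio and takes polynomial time at every depth. It is less general: there are no processing capacities, and every operator may be placed on every node.

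Leighton and Moitra [10] and Englert et al [4] build flow sparsifiers by averaging over maps from a graph to its terminals. In our terms these are oblivious placements that share time. Goranci and Räcke [6] obtain quality 2 for unweighted trees by sending each vertex down to a random leaf. They also note that a single map of a star with $k$ leaves has quality $k-1$. We borrow the comparison of placements by routing inside the tree from these works, and the random leaf from [6]. Cutting a tree at geometrically spaced scales is familiar from Gupta [7]. Our bounds differ in that they hold for one placement, without averaging.

Goel and Estrin [5] study the opposite kind of obliviousness, in which the network is known and the aggregation function is not. Zuzic et al [14] show that in a known network a few paths, sampled before the demands arrive, suffice for good routing. Our lists play a similar role for placements. The concentration arguments in Theorems 3 and 5 follow the randomized rounding of Raghavan and Thompson [11].

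## 3. Preliminaries

### 3.1. A model for networks and their lifetime

A network is a connected undirected graph with $n$ nodes. One node is the base station $b$, whose energy is unlimited. Every other node $i$ is a sensor with energy $\epsilon_i>0$. Sending or receiving one unit of data costs one unit of energy. A network is *uniform* if all sensors have the same energy, which we then take to be 1.

Unit costs are a normalization. Suppose instead that sensor $i$ pays $r_i$ to receive, and between $r_i$ and $\beta r_i$ to transmit. After replacing $\epsilon_i$ by $\epsilon_i/r_i$, all our upper bounds hold with an extra factor $\beta$. The first order radio model with bounded range has constant $\beta$.

We write $[x,y]$ for one unit of data per round between nodes $x$ and $y$, with $[x,y]=[y,x]$ and $[x,x]=0$. A *demand* $D$ is a non-negative combination of such terms, and $|D|$ is its total amount. A *routing* splits each term among simple paths. The *load* of a node is the flow on paths that start or end at it, plus twice the flow on paths through it.

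The *congestion* $\mathrm{cong}(D)$ is the minimum, over routings, of the largest ratio of a sensor's load to its energy. The optimal fractional lifetime of the MLCF instance for $D$ is $1/\mathrm{cong}(D)$. All lifetimes in this paper are fractional; see [9] for rounding them.

We use three elementary properties.

- **(P1)** Congestion is monotone, positively homogeneous, and subadditive.
- **(P2)** Replacing $\alpha[x,y]$ by $\alpha[x,u]+\alpha[u,y]$ does not decrease congestion. We call this *relaying* through $u$.
- **(P3)** In a uniform network $\mathrm{cong}(D)\le 2|D|$, and the total demand with an end at any one sensor is at most $\mathrm{cong}(D)$.

Property (P2) follows by concatenating paths and removing cycles.

### 3.2. A model for queries and their placement

A query is a rooted tree $\mathcal Q$. Its root is pinned at $b$. Each of its $k$ leaves $y$ is pinned at a sensor $\mathrm{pin}(y)$, called a *source*. The remaining vertices are *operators*, and each may be placed at any node. Every non-root vertex $v$ has a positive rational $\mathrm{size}(v)$.

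A *placement* $\pi$ maps the vertices to nodes and respects the pins. Its demand is
$$D_\pi=\sum_{v\ne \mathrm{root}}\mathrm{size}(v)\,[\pi(v),\pi(\mathrm{parent}(v))],$$
and its *communication cost* is $|D_\pi|$.

In a given network, let $\pi^*$ be a placement of minimum congestion, and let $\lambda^*=\mathrm{cong}(D_{\pi^*})>0$. The *loss* of $\pi$ is $\mathrm{cong}(D_\pi)/\lambda^*$. This is the factor by which its lifetime, under optimal routing, falls short of the best possible.

## 4. The Oblivious Placement List (OPL) problem

In the OPL problem we are given a query, the set of $n$ nodes, and an integer $j$. We must output a list of $j$ placements, possibly at random. The list has *guarantee* $R$ if, for each uniform network on these nodes, it contains a placement of loss at most $R$ with probability at least $1-1/n$.

Let $\mathrm{Price}(n,j)$ be the best guarantee that can be achieved for every query whose leaves are pinned at distinct sensors. We determine it up to a constant factor.

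### 4.1. Placements of minimum communication cost

**Theorem 1.** *In a uniform network, a placement of minimum communication cost has loss at most $2k$. For every $k\ge2$ there is a binary tree whose unique such placement has loss at least $k/2$ in a complete uniform network.*

*Proof.* Take $\pi^*$ and move to $b$ every operator that is not at a source. Each edge cut by the new placement has an end at a source, and $\pi^*$ cuts it too. By (P3) the new placement costs at most $k\lambda^*$. By (P3) again, a cheapest placement has congestion at most $2k\lambda^*$.

For the second claim, pin leaves $y_1,\dots,y_k$ at distinct sensors and let $u_1=y_1$. For $i\ge2$, let the operator $u_i$ have children $u_{i-1}$ and $y_i$. Let $u_k$ be the only child of the root. Set $\mathrm{size}(u_i)=4k-2i$ for $i\geq 1$, and $\mathrm{size}(y_i)=4k-2i+1$ for $i\ge 2$.

For a tree with distinct pins, the edge sets that can be left uncut form a matroid [9, Lemma 2]. The sizes are distinct, so the greedy solution is the unique optimum. It contracts every edge $u_{i-1}u_i$, and so places all operators at $\mathrm{pin}(y_1)$. That sensor handles $k$ values, each of size at least $2k$. Placing all operators at $b$ gives congestion at most $4k$. ■

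### 4.2. Hubs

First, we measure how much the data is compressed on its way to the root. For a leaf $y$, let $w(y)=\mathrm{size}(y)$. For an operator $v$, let
$$I(v)=\sum_{u\text{ child of }v}w(u),\qquad w(v)=\min\{\mathrm{size}(v),I(v)\}.$$
Let $g(u)=1$ for the children $u$ of the root. For an operator $v$, let $g^+(v)=g(v)I(v)/w(v)$, and let $g(u)=g^+(v)$ for its children $u$. Finally, let $\mu(v)=w(v)/g(v)$.

The values of $\mu$ at the children of an operator $v$ sum to $I(v)/g^+(v)=\mu(v)$. Hence $\mu(v)$ is the sum of $\mu(y)$ over the leaves $y$ in the subtree of $v$.

Second, we select the hubs. An operator $v$ is a *hub* if the interval $(g(v),g^+(v)]$ contains a power of two. Let $z(v)$ be the largest such power, and let $z(\mathrm{root})=1$. Along a path down from the root, the values $z(v)$ are increasing powers of two. A hub has $I(v)>w(v)$, and therefore
$$\mathrm{size}(u)=w(u)=g(u)\mu(u)\quad\text{for every hub or leaf }u. \tag{1}$$

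The *anchor* of a non-root vertex is its nearest proper ancestor that is a hub or the root. A *hub placement* chooses a node for each hub, and places every other operator with its anchor.

Third, we associate a star with each hub. For $v$ a hub or the root, and for a node $c$, let
$$S(v,c)=\sum_{\text{leaves }y\text{ below }v}2z(v)\mu(y)\,[\mathrm{pin}(y),c].$$
For a placement $\pi$, let $S_\pi=S(\mathrm{root},b)+\sum_{\text{hubs }v}S(v,\pi(v))$.

**Lemma 1.** *In every network, uniform or not:*

*(i) every placement $\pi$ satisfies $\mathrm{cong}(S_\pi)\le4\,\mathrm{cong}(D_\pi)$;*

*(ii) every hub placement $\pi$ satisfies $\mathrm{cong}(D_\pi)\le\frac32\,\mathrm{cong}(S_\pi)$.*

*Proof.* (i) Relay the term of $S_\pi$ for the pair $(y,v)$ through the hosts of all vertices on the tree path from $y$ to $v$. The edge from a vertex $x$ to its parent receives the amount $2\mu(x)\sum_v z(v)$. Here $v$ ranges over the root and the hubs that are proper ancestors of $x$. These $z(v)$ are distinct powers of two, each at most $g(x)$. The amount is therefore at most $4\mu(x)g(x)=4w(x)\le4\,\mathrm{size}(x)$. Now apply (P1) and (P2).

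(ii) The demand $D_\pi$ has one term $\mathrm{size}(u)[\pi(u),\pi(v)]$ for each hub or leaf $u$, where $v$ is the anchor of $u$. By (1) we can split this term into amounts $g(u)\mu(y)$, one for each leaf $y$ in the subtree of $u$. Relay each amount through $\mathrm{pin}(y)$.

The interval $(z(v),g(u)]$ contains no power of two, so $g(u)<2z(v)$. The pair $(y,v)$ determines $u$. Hence the legs that go to anchors total at most $S_\pi$. The leg from $\pi(u)$ to $\mathrm{pin}(y)$ vanishes if $u$ is a leaf. If $u$ is a hub then $g(u)<z(u)$, so these legs total at most $\frac12S_\pi$. ■

The *volume* of a hub $v$ is $A_v=2z(v)\mu(v)$. The *share* $p_v(i)$ of a sensor $i$ is the sum of $\mu(y)/\mu(v)$ over the leaves $y$ below $v$ that are pinned at $i$. Thus $p_v$ is a probability distribution, and
$$S(v,c)=A_v\sum_i p_v(i)[i,c].$$
Let $\hat p_v=\max_i p_v(i)$. We call $v$ *spread* if $\hat p_v\le\frac12$. Let $\bar S(v)=\sum_c p_v(c)S(v,c)$ be the expected star when the host of $v$ is drawn from $p_v$.

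None of these objects depends on the links. In the analysis we write $\Lambda=4\lambda^*$, so that $\mathrm{cong}(S_{\pi^*})\le\Lambda$.

**Lemma 2.** *In a uniform network:*

*(i) $\mathrm{cong}\big(\sum_{\text{hubs }v}\bar S(v)\big)\le2\Lambda$;*

*(ii) if $v$ is spread and $\pi^*(v)\ne b$, then $A_v\le2\Lambda$;*

*(iii) if $v$ is spread, then $A_v\hat p_v\le\Lambda$;*

*(iv) every non-empty set $X$ of hubs satisfies $\sum_{v\in X}A_v\le2k\max_{v\in X}A_v\hat p_v$.*

*Proof.* (i) Relaying every term of $\bar S(v)$ through $\pi^*(v)$ gives at most $2S(v,\pi^*(v))$.

(ii) The sensor $\pi^*(v)$ is an end of at least $A_v(1-\hat p_v)\ge A_v/2$ of the demand $S_{\pi^*}$. Apply (P3).

(iii) Let $i$ have share $\hat p_v$. If $i\ne\pi^*(v)$, apply (P3) to $S_{\pi^*}$ at $i$. Otherwise (ii) gives $A_v\hat p_v\le A_v/2\le\Lambda$.

(iv) A leaf $y$ contributes $2z(v)\mu(y)$ to the volume of each $v\in X$ above it. These contributions at least double from each such hub to the next one below. Their sum is thus at most twice the contribution to the lowest such hub $v$, and that contribution is at most $A_v\hat p_v$. Sum over the $k$ leaves. ■

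### 4.3. The ONEPLACE and LISTPLACE algorithms

The ONEPLACE algorithm outputs a single hub placement. It puts a hub $v$ at a sensor of largest share if $\hat p_v\ge1/(2\sqrt k)$, and at the base station otherwise.

**Theorem 2.** *The placement of ONEPLACE has loss at most $48\sqrt k+6$ in every uniform network.*

*Proof.* We divide $S_\pi$ into three parts.

A hub placed at a sensor has $S(v,\pi(v))\le\bar S(v)/\hat p_v\le2\sqrt k\,\bar S(v)$. By Lemma 2(i), these stars together have congestion at most $4\sqrt k\Lambda$.

The stars of the root and of the hubs with $\pi(v)=\pi^*(v)=b$ form part of $S_{\pi^*}$. They have congestion at most $\Lambda$.

Each remaining hub has $\hat p_v<1/(2\sqrt k)$ and $\pi^*(v)\ne b$. Lemma 2(ii) gives $A_v\hat p_v\le\Lambda/\sqrt k$. By Lemma 2(iv) their total volume is at most $2\sqrt k\Lambda$. By (P3) their stars have congestion at most $4\sqrt k\Lambda$.

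Lemma 1(ii) now gives $\mathrm{cong}(D_\pi)\le\frac32(8\sqrt k+1)\Lambda$. ■

Lemma 2(ii) shows why a list helps. A spread hub of volume above $2\Lambda$ is at the base station in $\pi^*$, so it is safe to put it there. The smaller hubs can be scattered at random. We therefore need only one number about the network, namely $\Lambda$. Algorithm 1 makes $j$ guesses at it.

---

**Algorithm 1** The LISTPLACE algorithm

**Input:** A query $\mathcal Q$ with $k$ leaves, and an integer $j\ge1$.

**Output:** Hub placements $\pi_1,\dots,\pi_j$.

1. compute the hubs, their volumes, and their shares
2. $\rho\leftarrow\lceil k^{1/(j+1)}\rceil$
3. $\sigma\leftarrow\max\{A_v\hat p_v: v\text{ is spread}\}$, or $0$ if no hub is spread
4. **for** each hub $v$ **do**
5. &emsp;**if** $v$ is spread **then** draw $c_v$ from $p_v$, independently
6. &emsp;**else** let $c_v$ be the sensor of largest share
7. **for** $h=1,\dots,j$ and each hub $v$ **do**
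8. &emsp;**if** $v$ is spread and $A_v>2\sigma\rho^h$ **then** $\pi_h(v)\leftarrow b$
9. &emsp;**else** $\pi_h(v)\leftarrow c_v$
10. **return** $\pi_1,\dots,\pi_j$, with every other operator placed with its anchor

---

The algorithm uses $O((k+j)\,|V[\mathcal Q]|)$ arithmetic operations.

**Theorem 3.** *Fix a uniform network with $n\ge16$ nodes, and let $t=4\ln n/\ln(\rho\ln n)$. With probability at least $1-1/n$, some placement of LISTPLACE has loss at most $30+24\rho\max\{1,t\}$. For $k\le n$ this is*
$$O\big(n^{1/(j+1)}\min\{j,\log n/\log\log n\}\big).$$

*Proof.* A hub that is not spread has $S(v,c_v)\le2\bar S(v)$. By Lemma 2(i), the stars of these hubs have congestion at most $4\Lambda$ in every $\pi_h$. There are two cases for the other stars.

*Case 1: $\Lambda>\sigma\rho^j$.* By Lemma 2(iv), the spread hubs have total volume at most $2k\sigma\le2\rho\Lambda$. Wherever they are placed, their stars have congestion at most $4\rho\Lambda$. The star of the root adds at most $\Lambda$.

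*Case 2: $\Lambda\le\sigma\rho^j$.* Let $h\ge1$ be the least index with $\Lambda\le\sigma\rho^h$. Then $\sigma\rho^h\le\rho\Lambda$. This follows from minimality if $h>1$, and from Lemma 2(iii) if $h=1$.

A hub that $\pi_h$ places at $b$ is spread and has $A_v>2\Lambda$. By Lemma 2(ii), $\pi^*$ also places it at $b$. The stars of these hubs and of the root thus have congestion at most $\Lambda$.

Every other spread hub has $A_v\le2\rho\Lambda$. Fix a routing of $\sum_v\bar S(v)$ with all sensor loads at most $2\Lambda$. It defines a unit flow for each pair of nodes with positive demand. Route each $S(v,c_v)$ along these unit flows.

At a fixed sensor, the loads caused by different hubs are independent. Each lies in $[0,4\rho\Lambda]$, and their total mean is at most $2\Lambda$. By inequality (4) of Appendix A, their sum exceeds $4\rho\Lambda t$ with probability at most $(e/(2\rho t))^t$. Since $\ln x\le\sqrt x$, we have $\rho t\ge4\sqrt{\rho\ln n}$. The probability is therefore at most $(\rho\ln n)^{-t/2}=n^{-2}$. Take a union bound over the sensors.

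In both cases, with probability at least $1-1/n$, some $h$ has $\mathrm{cong}(S_{\pi_h})\le(5+4\rho\max\{1,t\})\Lambda$. Lemma 1(ii) gives the first claim.

For the second claim, note that $\rho t$ increases with $\rho$, because $\ln n>e$. Substituting $\rho\le2n^{1/(j+1)}$ gives
$$\rho t\le \frac{8n^{1/(j+1)}\ln n}{(\ln n)/(j+1)+\ln\ln n}\le 8n^{1/(j+1)}\min\Big\{j+1,\frac{\ln n}{\ln\ln n}\Big\}.\qquad■$$

### 4.4. Optimality of LISTPLACE

We now prove a matching lower bound. Throughout, $n$ is sufficiently large, and
$$\eta=n^{1/(j+1)},\qquad L=\min\{j,\ \ln n/\ln\ln n\}.$$

Our queries consist of layers. An $(M,s)$-*layer* has $M$ operators, each with $s$ leaves of its own as children. All operators are children of the root. The leaves have size 1 and are pinned at distinct sensors. The operators have size $1/n$, so their outputs together add at most 2 to any load.

We first treat long lists. Random links make some hosts share a neighbor, however the hosts were chosen.

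**Lemma 3.** *There are a query and a random uniform network with the following property. For any fixed list of at most $2^{n^{1/3}}$ placements, with probability at least $1/2$ every placement in the list has loss $\Omega(\log n/\log\log n)$.*

*Proof.* Let $M=\lfloor\sqrt{n-1}\rfloor$ and $t=\lfloor\ln n/(20\ln\ln n)\rfloor$. The query is one $(M,M)$-layer.

Partition the sources uniformly at random into $M$ classes of size $M$. In each class choose a *gateway*, and join the other members to it. Join all gateways to one another. Join $b$ and all sensors that are not sources to the first gateway. There are no other links. Placing one operator at each gateway shows that $\lambda^*\le3M+2\le4M$.

Fix a placement. Suppose that $t$ operators are hosted at one gateway or at nodes pendant from it. Each has at least $M-1$ leaves pinned away from its host. The gateway then has load at least $t(M-1)$, and the loss is at least $t/8$.

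This certainly happens if one node hosts $t$ operators, or if the nodes that are not sources together host $t$. Otherwise at least $m=\lceil M/(4t)\rceil$ distinct sources are hosts. By Lemma 5 of Appendix A, the probability that no class contains $t$ of them is at most
$$\exp\big(-\tfrac M2(4et^2)^{-t}\big)\le\exp\big(-\tfrac M2n^{-1/10}\big).$$
Here we used $4et^2\le(\ln n)^2$. A union bound over the list completes the proof. ■

For short lists we construct $j+1$ kinds of network, such that each placement is likely to be bad in all kinds but one.

**Lemma 4.** *Suppose that $\eta\ge3600$. There are a query and a random uniform network with the following property. For any fixed list of $j$ placements, with probability at least $1/(2j+2)$ every placement in the list has loss $\Omega(\eta L)$.*

*Proof.* Let $a=\lfloor\eta/30\rfloor$, $q=\lceil L/80\rceil$ and $R=aq$. Then $a\ge\eta/60\ge\sqrt\eta$, $q\le j\le\ln n$, and $R=\Omega(\eta L)$. We show that the loss is at least $R/6$.

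*The query.* For $h=1,\dots,j$, let
$$t_h=\lceil qh/j\rceil,\qquad d_h=\lceil R/t_h\rceil .$$
Thus $t_hd_h\ge R$ and $a\le d_h\le2aj/h$. Define $s_{j+1}=j$ and $s_h=d_hs_{h+1}$. Let $N=4j^2as_1$, and let $M_h=N/s_h$ for $1\le h\le j+1$. These are integers, and
$$M_h=4j^2a\,d_1\cdots d_{h-1}\ge4j^2a^h\ge R. \tag{2}$$
For $h=1,\dots,j$, layer $h$ of the query is an $(M_h,s_h)$-layer. We have $\prod_h d_h\le(2aj)^j/j!\le(2ea)^j$ and $j^4\le5^j$. The number of leaves is therefore
$$jN\le4j^4a(2ea)^j<(30a)^{j+1}\le n,$$
so there are enough sensors.

*The network.* Choose $i\in\{1,\dots,j+1\}$ uniformly. Partition the sources of layers $1,\dots,i-1$ uniformly at random into $G=(i-1)M_i$ classes of size $s_i$. In each class, join one gateway to the other members. All remaining sensors, if any, form a clique, which also has one gateway. Join every gateway to $b$. There are no other links. We call the classes and the clique *clusters*.

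Place the operators of layers $1,\dots,i-1$ at $b$, and every other operator at one of its own sources. The loads are at most $2s_i$ in the classes, and at most $s_i+2$ in the clique. Hence $\lambda^*\le3s_i$. Call a placement *bad* if its congestion is at least $Rs_i/2$.

*Types.* The *type* of a placement is the least $h$ for which at least half the operators of layer $h$ are at sensors. If there is no such $h$, the type is $j+1$. With probability at least $1/(j+1)$, no placement in the list has type $i$. Condition on such a value of $i$.

We claim that each placement in the list is then bad with probability at least $1-e^{-2j^2}$. Since $je^{-2j^2}\le1/2$, this proves the lemma. Let the placement have type $h\ne i$.

*Case 1: $h>i$.* More than half the operators of layer $i$ are at $b$, and their sources are in the clique. The gateway of the clique has load at least $M_is_i/2$. By (2), the placement is bad.

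*Case 2: $h<i$ and $s_h\ge Rs_i$.* Some sensor hosts an operator of layer $h$. Its load is at least $s_h-1\ge s_h/2$, so the placement is bad.

*Case 3: $h<i$ and $s_h<Rs_i$.* Write $t=t_h$. Suppose that one cluster hosts $t$ operators of layer $h$. At least $s_h-1$ operands of each must use its gateway. In a class this holds because the gateway is the only neighbor of the other members. In the clique it holds because the sources of layer $h$ lie outside. The gateway then has load at least
$$t(s_h-1)\ge t_hd_hs_i/2\ge Rs_i/2,$$
and the placement is bad.

We may therefore assume that the clique, and each single sensor, hosts fewer than $t$ operators of layer $h$. Then $t\ge2$. Since $M_h\ge4j^2\ge4t^2$, at least $m=\lceil M_h/(4t)\rceil$ distinct sensors in the classes host operators of layer $h$. Mark $m$ of them.

We have $t\le\min\{m,s_i\}$. Since $M_i/M_h=s_h/s_i<R$, we also have $2m\le M_h\le G\le jRM_h$. So Lemma 5 applies, and
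$$etG/m\le4et^2jR\le11j^4a\le\eta(\ln n)^4 .$$
From $t\ge2$ we get $qh/j>1$, and hence $q\ge2$. It follows that $q\le L/40$ and $t\le2qh/j\le Lh/(20j)$. Both $L\ln\eta$ and $L\ln\ln n$ are at most $\ln n$. Consequently,
$$t\ln\frac{etG}{m}\le\frac{h}{20j}\cdot5\ln n\le\frac{h\ln n}{2(j+1)}\le h\ln a. \tag{3}$$
By Lemma 5, (2) and (3), the probability that no class contains $t$ marked sensors is at most $\exp(-M_h/(2a^h))\le e^{-2j^2}$. ■

**Theorem 4.** *For all sufficiently large $n$ and all $1\le j\le2^{n^{1/3}}$,*
$$\mathrm{Price}(n,j)=\Theta\Big(n^{1/(j+1)}\min\Big\{j,\frac{\log n}{\log\log n}\Big\}\Big),$$
*with absolute constants.*

*Proof.* Theorem 3 gives the upper bound. For the lower bound, use Lemma 4 if $\eta\ge3600$. Otherwise $\eta L=O(\log n/\log\log n)$, and we use Lemma 3.

Consider any random list for the query of that lemma. By averaging, there is one network in which all its placements have loss $\Omega(\eta L)$ with at least the probability stated in the lemma. That probability exceeds $1/n$, because $j\le\ln n$ in Lemma 4. ■

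NOTE: The lower bound also holds for binary trees. Replace each operator by a binary tree whose inner values have size $n^2$. A placement that splits such a tree has congestion at least $n^2$. Join the outputs to the root through further binary operators, which the reference placements put at $b$. The proofs are otherwise unchanged.

## 5. The Maximum Lifetime Placement (MLP) problem with unequal energies

The MLP problem asks for a placement of minimum congestion in a given network with arbitrary sensor energies. Lemma 1 still applies, so the hosts of the hubs can be rounded independently, whatever the depth of the tree.

**Theorem 5.** *There is a randomized polynomial-time algorithm for the MLP problem whose placement has loss $O(\log n/\log\log n)$ with probability at least $1-1/n$.*

*Proof.* For a parameter $B$, consider the following linear program. It has a variable $x_{vc}\ge0$ for each hub $v$ and node $c$. It also has edge-flow variables that route the demand $x_{vc}S(v,c)$, causing load $\ell_{vc}(i)$ at sensor $i$. For all hubs $v$, nodes $c$ and sensors $i$, the constraints are
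$$\sum_cx_{vc}=1,\qquad \ell_{vc}(i)\le x_{vc}B\epsilon_i,\qquad\sum_{v,c}\ell_{vc}(i)\le B\epsilon_i .$$
The program has polynomial size. An optimal routing of $S_{\pi^*}$ shows that it is feasible whenever $B\ge\Lambda$.

Start with $B=\mathrm{cong}(S(\mathrm{root},b))\le\Lambda$, and double $B$ until the program is feasible. Then $B\le2\Lambda$. Comparison with the placement of all operators at $b$ shows that $\Lambda$ is at most $2\max_yg(y)$ times the initial value. The number of doublings is therefore polynomial.

Independently for each hub $v$, choose host $c$ with probability $x_{vc}$. Route $S(v,c)$ by its flow in the program, divided by $x_{vc}$. At sensor $i$ the resulting loads are independent, lie in $[0,B\epsilon_i]$, and have total mean at most $B\epsilon_i$. By (4) and a union bound, the stars of the hubs have congestion $O(B\log n/\log\log n)$ with probability at least $1-1/n$. Add the star of the root and apply Lemma 1(ii). ■

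### 5.1. Non-expanding operators

For one natural class of queries a single oblivious placement suffices, even with unequal energies. Call an operator *non-expanding* if its size is at most the size of each of its operands. Arithmetic on values of a fixed width is an example. So are the operators of the tree in Theorem 1.

**Theorem 6.** *Suppose that every operator is non-expanding and has between 2 and $\Delta$ operands. Then one placement, computable from the query in linear time, has loss at most $\Delta+2$ in every network. For placements that use only the sources and $b$, no smaller constant holds for all such queries.*

*Proof.* For each operator, call a child of largest size its *first* child, and some other child its *second* child. Let the path $P_v$ go from the operator $v$ to its first child, and then follow second children down to a leaf. Place $v$ at the source of that leaf.

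The paths $P_v$ are edge-disjoint. Indeed, from any edge of $P_v$ we recover $v$ by climbing until we have crossed an edge to a first child.

Relay the value sent from a vertex $u$ to its parent $v$ through the hosts, under $\pi^*$, of the vertices of $P_u$ and then of $P_v$. Here $P_u$ is the single vertex $u$ if $u$ is a leaf. The tree edge above a vertex $x$ receives its own amount $\mathrm{size}(x)$. If it lies on $P_v$, it also receives the total size of the at most $\Delta+1$ edges at $v$. Each of those sizes is at most the size of the first child of $v$, which is at most $\mathrm{size}(x)$. The relayed demand is thus at most $(\Delta+2)D_{\pi^*}$, and (P2) gives the upper bound.

For the lower bound, let the only child of the root be the top of a complete $\Delta$-ary tree of height 4. Use unit sizes and distinct sources of energy 1. Add a sensor of very large energy, adjacent to all sources. Join it to $b$ through a relay of energy 2. Placing all operators at the large sensor gives congestion 1.

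Now consider a placement on the sources and $b$. Its congestion is at least the number of cut edges at any one of these nodes. A connected set of $m$ operators has $(\Delta-1)m+1$ edges entering it from below. If $b$ hosts three or more operators, it therefore has at least $3\Delta-2\ge\Delta+2$ cut edges.

Otherwise some operator $v$ of height at least 3 is at the source of a leaf $y$. Consider the connected component of $v$ among the vertices hosted there. If it contains $y$, then it contains $m\ge3$ operators and has $(\Delta-1)m+1\ge\Delta+2$ cut edges. If it does not, then it has at least $\Delta+1$ cut edges, and the component of $y$ has at least one more. ■

Table 1 collects our bounds.

**Table 1:** Worst-case loss of lifetime in the model of section 3. Randomized bounds hold with probability $1-1/n$.

| Placement | Energies | Queries | Loss |
|---|---|---|---|
| Minimum communication cost | equal | all trees | $\Theta(k)$ |
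| One oblivious placement | equal | distinct sources | $\Theta(\sqrt n)$ |
| Best of $j\le2^{n^{1/3}}$ random oblivious placements | equal | distinct sources | $\Theta(n^{1/(j+1)}\min\{j,\frac{\log n}{\log\log n}\})$ |
| Network known, randomized polynomial time | arbitrary | all trees | $O(\frac{\log n}{\log\log n})$ |
| One oblivious placement on the sources and $b$ | arbitrary | non-expanding, 2 to $\Delta$ operands | $\Delta+2$ |

## 6. Conclusions

We determined the worst-case cost of placing an expression tree before the links of a uniform network are known. Optimal routing does not by itself decouple the two decisions. The best single placement loses a factor $\Theta(\sqrt n)$, and minimizing communication can lose $\Theta(n)$. Logarithmically many MLCF computations bring the loss down to $\Theta(\log n/\log\log n)$, and no polynomial number of oblivious placements does better.

Several questions remain. The networks in Theorem 4 are general graphs, and the price may be smaller when links are determined by distances in the plane. That theorem concerns guarantees that hold with high probability, and it does not determine the best expected lifetime. We also do not know whether Theorem 5 can be improved, or how the results extend to expression DAGs and to operators with restricted candidate sets.

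## Appendix A. Two probability estimates

We use the Chernoff bound in the following standard form. Let $X$ be a sum of independent random variables with values in $[0,B]$, and suppose that $\mathbb E X\le\nu B$. Then for every $t>0$,
$$\Pr[X\ge tB]\le(e\nu/t)^t. \tag{4}$$

The second estimate is a version of the usual bound for balls in bins.

**Lemma 5.** *Partition $Gs$ elements uniformly at random into $G$ classes of size $s$. Suppose that $m\le G/2$ fixed elements are marked, and let $t$ be an integer with $1\le t\le\min\{m,s\}$. The probability that every class has fewer than $t$ marked elements is at most*
$$\exp\Big(-\frac G2\Big(\frac m{etG}\Big)^t\Big).$$

*Proof.* Fix a class and $t$ of its $s$ positions. These positions all receive marked elements with probability at least
$$\frac{m(m-1)\cdots(m-t+1)}{(Gs)^t}\ge\Big(\frac m{eGs}\Big)^t.$$
Given this, each other position of the class is marked with probability $(m-t)/(Gs-t)\le m/(Gs)$. So none of them is marked with probability at least $1-m/G\ge\frac12$.

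There are at least $(s/t)^t$ choices of the $t$ positions, and the resulting events are disjoint. The class therefore has exactly $t$ marked elements with probability at least $\frac12(m/(etG))^t$.

The numbers of marked elements in the classes have a multivariate hypergeometric distribution, which is negatively associated [8]. Hence the probability that all of them are below $t$ is at most the product of the individual probabilities. ■
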